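# Global Convergence of Inertial Alternating Projections and the Threshold for Local Minima in Low-rank Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a matrix of rank at most $R$ that satisfies $D$ Gaussian linear equations. Let $d$ be the dimension of the set of such matrices, so that almost every right-hand side is infeasible when $D>d$. For $D\le d-8\sqrt d-3$, we prove that, with overwhelming probability, the inertial alternating projection method converges linearly to a solution from almost every initialization. We then determine when infeasible local minimizers are absent for all right-hand sides at once. For low rank and bounded aspect ratio, an excess $d-D$ of order $\sqrt{d\log d}$ is both sufficient and necessary. Below this order, the method has an infeasible attractor for an open set of right-hand sides.

**AMS (2010):** 90C26, 65K05, 60B20.

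## 1 Introduction

Convergence theory for non-convex projection methods usually offers a choice. From a starting point near the intersection, the limit is feasible. From an arbitrary starting point, the limit is only known to be critical. Ochs [15] proved results of both kinds for an inertial alternating projection method, which he derived from iPiano [16] using the Kurdyka–Łojasiewicz approach of [2].

Following Lewis and Malick [12], he tested the method on a low-rank problem of the form
$$\text{find } X\in\mathbb R^{N\times M}\quad\text{with}\quad \mathcal A(X)=B,\quad \operatorname{rank}X\le R, \tag{1}$$
where $\mathcal A$ is a random linear map into $\mathbb R^D$. He reports that all tested methods converge to feasible points, which the theory does not predict. We explain this observation and determine how far it extends.

The experiment has fewer equations than the $d=R(M+N-R)$ degrees of freedom. The familiar global results for projection methods [8, 9, 20] and low-rank landscapes [3, 13] concern the opposite regime, in which the measurements identify a unique solution. Restricted isometry, their most common hypothesis, fails for $D<d$. Guarantees for generic Burer–Monteiro problems [4] do not need identifiability, but they allow only about $R^2/2$ equations.

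The closest work is that of Montanari and Subag [14]. They solve $d-C\sqrt{d\log d}$ rotation-invariant Gaussian polynomial equations on a sphere by a second-order method, using negative curvature that is present uniformly on the sphere. Theorem 10 below adapts that mechanism to the non-compact, singular set of low-rank matrices. To our knowledge, neither the necessity of $\sqrt{d\log d}$ for a uniform statement nor the removal of the logarithm for a single instance was known.

**Contribution.** Call a local minimizer of the distance to $\{\mathcal A(X)=B\}$ over the matrices of rank at most $R$ a *trap* if it does not solve (1). For Gaussian $\mathcal A$ we prove the following.

- *One right-hand side.* If $d-D\ge 8\sqrt d+3$, a trap exists with probability at most $e^{-0.9d}$. This holds for all sizes and ranks (Theorem 8).
- *Global convergence.* With the same failure probability, the inertial alternating projection method converges linearly to a solution from almost every initialization (Corollary 9).
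- *All right-hand sides.* Let $N\asymp M$ and $R=o(M/\log M)$. With probability tending to one, no $B$ has a trap if $d-D\ge C\sqrt{d\log d}$, while an open set of $B$ has an attracting trap if $d-D\le c\sqrt{d\log d}$ (Corollary 12).

**Outline.** Section 2 fixes notation. Section 3 proves two abstract results on the definiteness of Gaussian quadratic forms. Section 4 shows that traps are the only obstruction for the algorithm. Section 5 treats random instances and returns to the experiment.

## 2 Preliminaries

After transposition we assume $N\ge M>R\ge1$. We set $n=MN$ and assume $2\le D\le d$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $P_E$ is the projection onto $E$. Constants $c,C>0$ may change between occurrences.

Let $S$ be the set of matrices of rank at most $R$. Let $\mathcal M$ be the connected $d$-dimensional manifold of those of rank $R$. For surjective $\mathcal A$, set
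$$K=\ker\mathcal A,\qquad \Pi=P_{K^\perp},\qquad L=\{X:\mathcal A(X)=B\},\qquad f=\tfrac12\operatorname{dist}(\cdot,L)^2 .$$
The closed set
$$\mathcal N=\{(X,Y):X\in S,\ X^\top Y=0,\ YX^\top=0\}$$
is the union of the normal bundles of the manifolds of ranks $0,\dots,R$. It has dimension $n$.

For $X\in\mathcal M$, the tangent space is an orthogonal sum $T_X=T_1\oplus T_2$, where $T_1$ consists of the matrices with range in $\operatorname{range}X$. The second fundamental form in a normal direction $Y$ is
$$q_{X,Y}(\xi)=2\langle Y,\xi X^\dagger\xi\rangle=2\langle Y,\xi_2X^\dagger\xi_1\rangle=2\langle\xi_1,\Lambda\xi_2\rangle . \tag{2}$$
The nonzero singular values of $\Lambda$ are the products of those of $Y$ and $X^\dagger$. At a critical point of $f|_{\mathcal M}$, the Hessian is
$$\xi\mapsto|\Pi\xi|^2+q_{X,\nabla f(X)}(\xi). \tag{3}$$

**Definition 1 (trap, fold).** A *trap* is a local minimizer of $f$ on $S$ that lies outside $L$. A *fold* of $\mathcal A$ is a pair $(X,Y)\in\mathcal N$ with $X\in\mathcal M$, $0\ne Y\in K^\perp$, and $q_{X,Y}\succeq0$ on $T_X\cap K$. It is *strict* if this restriction is positive definite.

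A trap has rank $R$, since otherwise its gradient would be orthogonal to every rank-one matrix. By (3), a trap $X$ gives the fold $(X,\nabla f(X))$. The restricted form is the classical second-order test for openness of a map [1, Chapter 20].

A linear map is *Gaussian* if its entries in orthonormal bases are independent standard normal variables. We use four standard facts.

- **(F1)** A 1-Lipschitz function of a Gaussian map exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. For the mean, this remains true after conditioning on a convex set of positive measure [10]. The extreme singular values of a Gaussian $p\times p'$ matrix, $p'\le p$, have means in $[\sqrt p-\sqrt{p'},\sqrt p+\sqrt{p'}]$ [19].
- **(F2)** For Gaussian $H$, fixed $\Lambda$, and a set $\mathcal T$ of unit vectors of Gaussian width $w$, we have $\mathbb E\sup_{v\in\mathcal T}\big||\Lambda Hv|-|\Lambda|\big|\le C\|\Lambda\|(w+1)$ [19, Chapter 11].
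- **(F3)** For $j\le p/2$, the $j$-th smallest singular value of a Gaussian $p\times p$ matrix is at most $Cj/\sqrt p$ with probability at least $1-Ce^{-cj^2}$ [18].
- **(F4)** A polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^2}\le e^j\|P\|_{L^1}$ [17, Theorem 9.22 and Chapter 11].

**Lemma 2.** Let $G$ be a Gaussian $p\times p'$ matrix with $p\le p'$. The probability that at least $\ell$ of its $p$ singular values are at most $\tau$ is at most $p^\ell(\tau\sqrt p)^{\ell(p'-p+\ell)}$.

*Proof.* On this event, $|G^\top w|\le\tau|w|$ on an $\ell$-dimensional subspace. Choosing a maximal minor gives a basis of that subspace with entries in $[-1,1]$ that equals the identity on some set $I$ of $\ell$ coordinates. Each row indexed by $I$ is therefore within $\tau\sqrt p$ of the span of the rows outside $I$. That span has codimension $p'-p+\ell$. Condition on it and sum over $I$. ∎

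## 3 Abstract Results for Gaussian Quadratic Forms

### 3.1 A Single Form

A $\kappa\times\kappa$ matrix from the Gaussian orthogonal ensemble is definite with probability $e^{-\Theta(\kappa^2)}$ [5]. We need an analogous bound for (2) that is uniform in $\Lambda$.

**Lemma 3.** Let $q(\xi)=2\langle\xi_1,\Lambda\xi_2\rangle$ on an orthogonal sum $T_1\oplus T_2$, and let $H=(H_1,H_2):\mathbb R^\kappa\to T_1\oplus T_2$ be Gaussian.

1. $\mathbb P(q\circ H\succ0)\le e^{-\kappa^2/8}$.
2. If $\Lambda H_2$ has $j$ singular values that are at least $\tau>0$, then $\mathbb P(q\circ H+\tau I\succ0\mid H_2)\le e^{-j^2/8+j^{3/2}}$.

*Proof.* Condition on $H_2$ and take a singular value decomposition $\Lambda H_2=\sum t_ia_ie_i^*$ with decreasing $t_i$. In case 1 take $j=\kappa$. We may assume $t_j>0$, since otherwise $q(He_j)=0$.

The variables $g_{il}=\langle a_i,H_1e_l\rangle$ are independent and standard normal. In the vectors $e_i/\sqrt{t_i}$, $i\le j$, the form $q\circ H$ has the matrix
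$$\Xi_{il}=(t_ig_{il}+t_lg_{li})/\sqrt{t_it_l}.$$
Its entries on and above the diagonal are independent. Their variance is $4$ on the diagonal and at least $2$ elsewhere. It suffices to bound $\mathbb P(\Xi+\vartheta I\succ0)$, with $\vartheta=0$ in case 1 and $\vartheta=1$ in case 2.

Bound each off-diagonal density by $(4\pi)^{-1/2}$. On the diagonal use $e^{-x^2/8}\le e^{2s^2-sx}$ with $s^2=(j+1)/8$. The multivariate gamma integral is
$$\int_{\Xi\succ0}e^{-s\operatorname{tr}\Xi}\,d\Xi=s^{-j(j+1)/2}\,\pi^{j(j-1)/4}\prod_{i=1}^j\Gamma\big(\tfrac{i+1}2\big).$$
Inserting $\Gamma(\frac{i+1}2)\le\sqrt{2\pi}\,(\frac i{2e})^{i/2}$, all numerical factors cancel, and
$$\mathbb P(\Xi+\vartheta I\succ0)\le e^{sj\vartheta-b_j/2},\qquad b_j=\sum_{i=1}^ji\log\frac{j+1}i .$$
Since $b_j-b_{j-1}=\frac{j(j+1)}2\log(1+\frac1j)\ge\frac j2$, we have $b_j\ge j^2/4$. ∎

### 3.2 A Large Family of Forms

The next result finds a definite form in a strongly dependent family. It is asymptotic as $d\to\infty$. Fix $\rho\in(0,1)$, let $d\le z^2\le d\log d$, and put $Q=\lceil e^{z^2/2}\rceil$.

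Let $\Theta_1,\dots,\Theta_Q$ be linear maps between two Euclidean spaces. Assume that $\Theta_i$ is isometric on a $k$-dimensional subspace $E_i$ and vanishes on $E_i^\perp$. Put $r_{ij}=\langle\Theta_i,\Theta_j\rangle/k$, and call $i\ne j$ *close* if $\|P_{E_i}P_{E_j}\|>\rho$. We require:

- **(H1)** $Q^{-2}\sum_{i\ne j}\exp(2z^2|r_{ij}|)\le\exp(d^{0.92})$.
- **(H2)** At most $Q^2e^{-d/2}$ ordered pairs are close.

**Proposition 4.** There is $c_\rho>0$ such that the following holds if (H1) and (H2) are satisfied, $k\le c_\rho z$, and $k\to\infty$. For a Gaussian map $G$, with probability tending to one, there are $i$ and $\lambda>0$ with
$$\big\|\lambda^{-1}\Theta_i^*G|_{E_i}-I\big\|\le(1+\rho)/2 .$$

*Proof.* The variables $g_i=\langle\Theta_i,G\rangle/\sqrt k$ are standard normal with correlations $r_{ij}$. For $0\le s\le z$,
$$\mathbb P(g_i\ge s,\ g_j\ge s)\le e^{-s^2/(1+|r_{ij}|)}\le e^{-s^2+z^2|r_{ij}|}. \tag{4}$$

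We first combine a second moment with concentration, as in [6]. The number of $i$ with $g_i\ge z$ has mean at least $c/z$. By (4) and (H1), its second moment is at most $C\exp(d^{0.92})$. Hence $\mathbb P(\max g_i\ge z)\ge\exp(-2d^{0.92})$. By (F1), the median of $\max g_i$ is at least $z-2d^{0.46}$, so
$$\mathbb P(\max g_i\ge z')\to1,\qquad z':=z-d^{0.47}\ge z/2 .$$
By (4), Cauchy–Schwarz, (H1) and (H2), the expected number of close pairs with $g_i,g_j\ge z'$ is at most
$$4\exp\big(2zd^{0.47}+d^{0.92}-d/4\big)\to0 . \tag{5}$$

Consider the polyhedra
$$\mathcal P_i=\{G:\ g_i\ge z',\ \ g_i\ge g_j\text{ for every }j\ne i\text{ that is not close to }i\}.$$
Their union has probability tending to one. Almost surely, two of them can both contain $G$ only if their indices are close. Thus (5) gives $\sum_i\mathbb P(\mathcal P_i)\le2$ for large $d$.

Fix $i$ with $\mathbb P(\mathcal P_i)>0$ and let $\bar G=\mathbb E[G\mid\mathcal P_i]$. If $h$ is a recession direction, then $\mathcal P_i+th\subset\mathcal P_i$ for $t\ge0$. Differentiating the Gaussian measure at $t=0$ gives $\langle\bar G,h\rangle\ge0$. By Farkas' lemma,
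$$\bar G=\gamma_0\Theta_i+\sum_j\gamma_j(\Theta_i-\Theta_j),\qquad\gamma_0,\gamma_j\ge0,$$
where only indices that are not close to $i$ occur. Put $\lambda=\gamma_0+\sum\gamma_j$. Then
$$\|\Theta_i^*\bar G|_{E_i}-\lambda I\|\le\rho\lambda,\qquad \sqrt k\,z'\le\langle\Theta_i,\bar G\rangle\le2k\lambda .$$

Since $\mathcal P_i$ is convex, (F1) and a $1/4$-net of the unit sphere of $E_i$ give $\|\Theta_i^*(G-\bar G)|_{E_i}\|\le C\sqrt k$ with conditional probability at least $1-e^{-k}$. As $\lambda\ge z/(4\sqrt k)$, this error is at most $(1-\rho)\lambda/2$ for small $c_\rho$. Summing over $i$, the conclusion fails with probability at most $2e^{-k}+o(1)$. ∎

## 4 Global Convergence of Inertial Alternating Projections

**Algorithm 1 ([15, Section 5.3]).** Choose $X^0,X^{-1}\in\mathcal M$. For $j\ge0$, compute
$$Z^j=(1-\alpha)X^j+\alpha P_L(X^j)+\beta(X^j-X^{j-1}),\qquad X^{j+1}\in P_S(Z^j).$$

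We fix parameters in the range of [15], namely $0\le\beta<\frac12$ and $0<\alpha<1-2\beta$. If $d+D\le n$, we also allow classical alternating projections, $(\alpha,\beta)=(1,0)$. "Almost every $L$" refers to the manifold of affine subspaces of codimension $D$, which has dimension $D(n-D+1)$.

**Lemma 5.** For almost every $L$ the following hold.

1. No $(X,Y)\in\mathcal N$ satisfies both $0\ne Y\in K^\perp$ and $X\in L\cup(K\setminus\{0\})$.
2. The function $f|_{\mathcal M}$ has finitely many critical points outside $L$. Each is non-degenerate, has linearly independent first $R$ rows, and satisfies $\sigma_R(X)\ne\alpha\|\nabla f(X)\|$.

*Proof.* The triples $(X,Y,K)$ with $(X,Y)\in\mathcal N$ and $0\ne Y\in K^\perp$ form a semi-algebraic set of dimension
$$n+(D-1)(n-D)=D(n-D+1).$$
Normalizing $Y$ lowers the dimension by one, so the resulting subspaces $X+K$ form a null set. If also $X\in K$ and $|X|=1$, the dimension is $n-2+(D-1)(n-D-1)<D(n-D)$. This excludes only a null set of $K$, which proves item 1.

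Now restrict to $X\in\mathcal M$. The fiber of $(X,Y,K)\mapsto X-Y+K$ over $L$ consists of the critical points outside $L$, with $Y=\nabla f(X)$. Domain and target have equal dimension. Hence almost every fiber is finite and avoids any given lower-dimensional semi-algebraic set. A null vector $\xi$ of (3) gives a tangent vector $(\xi,\Pi\xi,0)$ in the kernel of the differential, so Sard's theorem yields non-degeneracy. ∎

**Theorem 6 (global convergence).** For almost every $L$, every sequence generated by Algorithm 1 converges. It converges either R-linearly to a point of $S\cap L$, or to a critical point of $f|_{\mathcal M}$ outside $L$. For almost every $(X^0,X^{-1})$, a limit of the second kind is a trap.

*Proof.* *Descent and relative error.* Put
$$\Delta_j=X^j-X^{j-1},\qquad h_j=f(X^j)+\tfrac\beta{2\alpha}|\Delta_j|^2,\qquad Y^{j+1}=(X^{j+1}-Z^j)/\alpha .$$
Then $(X^{j+1},Y^{j+1})\in\mathcal N$. Comparing $X^{j+1}$ with $X^j$ in the projection gives
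$$h_{j+1}\le h_j-\tfrac{1-2\beta}{2\alpha}|\Delta_{j+1}|^2+\tfrac12|\Pi\Delta_{j+1}|^2 .$$
Moreover, $Y^{j+1}-\nabla f(X^{j+1})=(\Delta_{j+1}-\beta\Delta_j)/\alpha-\Pi\Delta_{j+1}$. Let $\delta_j=|\Delta_j|$ if $\alpha<1$, and $\delta_j=|(I-\Pi)\Delta_j|$ if $\alpha=1$. In both cases
$$h_{j+1}+c\,\delta_{j+1}^2\le h_j,\qquad|Y^{j+1}-\nabla f(X^{j+1})|\le C(\delta_j+\delta_{j+1}). \tag{6}$$
In particular, $\delta_j\to0$ and $f(X^j)\to h_\infty:=\lim h_j$.

*An error bound near $L$ and at infinity.* There is $\varepsilon>0$ such that
$$|Y-\nabla f(X)|\ge\varepsilon|\nabla f(X)| \tag{7}$$
whenever $(X,Y)\in\mathcal N$, $f(X)\le h_0$, and either $f(X)\le\varepsilon$ or $|X|\ge1/\varepsilon$. Otherwise, along a sequence of counterexamples, $Y/|\nabla f(X)|$ tends to a unit vector in $K^\perp$. Along a subsequence, either $X$ tends to a point of $L$ or $X/|X|$ tends to a point of $K$. Both contradict Lemma 5.

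*Convergence.* If $h_\infty=0$, then (6) and (7) give $h_{j+1}\le C(h_{j-1}-h_{j+1})$ for large $j$. Hence $h_j$ and $\delta_j$ decay geometrically. So does $|\Pi\Delta_j|\le|\nabla f(X^j)|+|\nabla f(X^{j-1})|$. This is the first alternative.

If $h_\infty>0$, then (6) and (7) show that the sequence is bounded. By (6), every cluster point satisfies $\bar X\in P_S(\bar X-\alpha\nabla f(\bar X))$. By the Eckart–Young theorem, $\bar X$ is a critical point on $\mathcal M$ with $\sigma_R(\bar X)\ge\alpha\|\nabla f(\bar X)\|$. Lemma 5 makes this inequality strict, so $P_S$ is smooth near $\bar X-\alpha\nabla f(\bar X)$. It follows that $\Delta_j\to0$ also when $\alpha=1$. The cluster set is thus connected and finite, hence a single point.

*Preimages of null sets.* The state of the algorithm is $(X^j,X^{j-1})$ if $\beta>0$, and $X^j$ if $\beta=0$. The iteration map $\Phi$ is analytic in the state and in $L$ wherever $\sigma_R(Z^j)>\sigma_{R+1}(Z^j)$.

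Matrices with $\sigma_R=\sigma_{R+1}$ have codimension at least two. The map $L\mapsto Z^j$ is a submersion where $X^j\notin L$, and the condition $X^j\in L$ has codimension $D\ge2$. Hence this domain of analyticity is connected and has full measure.

At $X^j=X^{j-1}\in L$, the derivative of $\Phi$ in the state is invertible if $\beta>0$. If $\beta=0$, it is the compression of $I-\alpha\Pi$ to $T_{X^j}$. This is invertible if $\alpha<1$, or if $T_{X^j}\cap K^\perp=\{0\}$, which is possible when $d+D\le n$.

By analyticity and Fubini's theorem, for almost every $L$ the map $\Phi$ is a local diffeomorphism on an open set of full measure. Thus preimages of null sets are null, and almost every orbit stays in that open set.

*Saddle points.* We use the instability argument of [11]. Suppose $\bar X$ is not a trap. By non-degeneracy, (3) has a negative direction. Let $W$ be the operator of $q_{\bar X,\nabla f(\bar X)}$, and let $\Pi_T$ be the compression of $\Pi$ to $T_{\bar X}$. By (2), $I+\alpha W\succ0$. The linearized iteration is
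$$(I+\alpha W)\xi^{j+1}=((1+\beta)I-\alpha\Pi_T)\xi^j-\beta\xi^{j-1}.$$
The symmetric matrix $\mu^2(I+\alpha W)-\mu((1+\beta)I-\alpha\Pi_T)+\beta I$ equals $\alpha(\Pi_T+W)$ at $\mu=1$ and is positive definite for large $\mu$. Hence $D\Phi$ has an eigenvalue $\mu>1$.

Split local coordinates into the unstable and center-stable spaces, with adapted norms. In a small closed ball, the cone $|v^u|\ge|v^{cs}|$ is invariant for differences of orbits, and $|v^u|$ grows geometrically in this cone. The closed set of states whose orbits remain in the ball therefore meets each translate of the unstable space at most once, so it is null. Taking iterated preimages and a union over the finitely many saddles finishes the proof. ∎

**Proposition 7 (strict folds attract).** If $\mathcal A$ has a strict fold, then for a nonempty open set of $B$ there is a trap to which Algorithm 1 converges from all nearby initializations.

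*Proof.* Let $(X,Y)$ be a strict fold and take $L=X-tY+K$, so that $\nabla f(X)=tY$. For small $t>0$, the Hessian $|\Pi\xi|^2+t\,q_{X,Y}(\xi)$ is positive definite by Finsler's lemma, and $t\|Y\|<\sigma_R(X)$. By the implicit function theorem, such a critical point persists when $B$ is perturbed.

It gives a fixed state at which $\Phi$ is continuous and the Lyapunov function in (6) has a strict local minimum. Nearby orbits therefore remain nearby. By (6), their cluster points are critical, and the trap is the only critical point in its neighborhood. ∎

## 5 Random Low-rank Feasibility Problems

From now on $\mathcal A$ is Gaussian.

### 5.1 One Right-hand Side

We allow two models. Either $B\ne0$ is fixed, or $B=\mathcal A(X_0)$, where $X_0$ is independent of $\mathcal A$ and has a density on $\mathcal M$. In both models the law of $L$ is absolutely continuous. In the first, it is orthogonally invariant and $\operatorname{dist}(0,L)$ has a density. In the second, $(X_0,K)\mapsto X_0+K$ is a submersion almost everywhere, since $D\le d$.

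**Theorem 8.** In either model, if $D\le d-4$, then
$$\mathbb P(\text{a trap exists})\le3^d\,e^{2D}\exp\big(-(d-D-3)^2/16\big).$$

We compare the number of critical points with the probability of definiteness, as is done in random real algebraic geometry [7]. Hypercontractivity lets us do this without evaluating a Kac–Rice integral.

*Proof.* The existence of a trap is invariant under dilation of $L$. By orthogonal invariance, the first model may therefore be replaced by $L=X_0+K$ with an independent Gaussian matrix $X_0$. In both models we condition on $X_0$.

Parametrize the matrices of $\mathcal M$ with independent first $R$ rows by
$$\phi(u)=\begin{pmatrix}u_1\\u_2u_1\end{pmatrix},\qquad u_1\in\mathbb R^{R\times M}\text{ of rank }R,\quad u_2\in\mathbb R^{(N-R)\times R}.$$
Then $F=f\circ\phi$ is a quartic in $d$ variables. Put $J(u)=|\det\nabla^2F(u)|$. By Bézout's theorem, an equation $\nabla F=v$ has at most $3^d$ non-degenerate solutions. If $v_\varepsilon$ is the volume of an $\varepsilon$-ball in $\mathbb R^d$, the area formula gives
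$$\int\mathbf 1_{\{|\nabla F|<\varepsilon\}}J\,du\le3^dv_\varepsilon . \tag{8}$$

Fix $u$ with $x:=\phi(u)-X_0\ne0$. Put $X=\phi(u)$ and $y=\Pi x$, and let $Y$ be the normal component of $y$ at $X$. Let $\mathcal E(u)$ be the event that $q_{X,Y}\succ0$ on $T_X\cap K$.

Condition on $y$, which determines $\nabla F(u)$. By invariance, $K^\perp$ is the sum of $\mathbb Ry$ and the row space of a Gaussian map $G:\{x,y\}^\perp\to\mathbb R^{D-1}$. The space
$$T'=(T_1\cap\{x,y\}^\perp)\oplus(T_2\cap\{x,y\}^\perp)$$
has dimension at least $d-4$. Thus $T'\cap K$ is a uniformly distributed subspace of $T'$ of dimension at least $\kappa=d-D-3$. Lemma 3 gives $\mathbb P(\mathcal E(u)\mid y)\le e^{-\kappa^2/8}$.

Given $y$, we can write $\nabla^2F(u)=A_0+A_1^*G^*(GG^*)^{-1}GA_1$ with fixed $A_0,A_1$. Hence
$$J\det(GG^*)=\left|\det\begin{pmatrix}GG^*&-GA_1\\A_1^*G^*&A_0\end{pmatrix}\right|$$
is the absolute value of a polynomial of degree at most $2D$ in $G$. The factor $J$ depends only on the row space of $G$, which is independent of $\det(GG^*)$. Therefore (F4) implies $\mathbb E[J^2\mid y]^{1/2}\le e^{2D}\mathbb E[J\mid y]$. By Cauchy–Schwarz,
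$$\mathbb E[J\mathbf 1_{\mathcal E(u)}\mid y]\le e^{2D-\kappa^2/16}\,\mathbb E[J\mid y].$$
Integrating and using (8), we obtain
$$\mathbb E\Big[v_\varepsilon^{-1}\int\mathbf 1_{\{|\nabla F|<\varepsilon\}}\mathbf 1_{\mathcal E(u)}J\,du\Big]\le3^de^{2D-\kappa^2/16}.$$

By Lemma 5, almost surely every trap is non-degenerate and lies in the chart. By (3), $\mathcal E(u)$ holds at such a trap, and by compactness of the unit sphere it holds nearby. If a trap exists, the expression in brackets is thus at least one for all small $\varepsilon$. Fatou's lemma concludes the proof. ∎

Combining this with Theorem 6 gives the algorithmic result.

**Corollary 9.** In either model, let $d-D\ge8\sqrt d+3$. With probability at least $1-e^{-0.9d}$, problem (1) is solvable, and Algorithm 1 converges R-linearly to a solution for almost every $(X^0,X^{-1})$.

The range of $D$ is optimal to leading order, since $\mathcal A(S)$ is a null set when $D>d$.

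### 5.2 All Right-hand Sides

**Theorem 10.** There is an absolute constant $C_0$ such that, if
$$\kappa:=\min(d-D,\,M-R)\ge C_0\sqrt{d\log d},$$
then $\mathcal A$ has no fold with probability at least $1-e^{-d}$. In particular, no $B$ has a trap.

*Proof.* Taking $C_0$ large forces $d$ to be large. Consider parameters $\theta=(U,V,\Sigma,y)$, where $U\in\mathbb R^{N\times R}$ and $V\in\mathbb R^{M\times R}$ have orthonormal columns, $\Sigma\in\mathbb R^{R\times R}$ has $\|\Sigma\|=1$, and $y\in\mathbb R^D$ is a unit vector. Let $T_\theta$ be the tangent space at $UV^\top$, and put
$$Y_\theta=P_{T_\theta^\perp}\mathcal A^*y,\qquad q_\theta(\xi)=2\langle Y_\theta,\xi V\Sigma U^\top\xi\rangle .$$
A fold gives a parameter with $q_\theta\succeq0$ on $T_\theta\cap K$. The parameters have at most $4d$ bounded coordinates, so they admit a $d^{-20}$-net of size at most $d^{84d}$.

Put $\ell=\lceil200d/\kappa\rceil\le\kappa/2$. We claim that, with probability at least $1-e^{-d}$, we have $\|\mathcal A\|\le3d$ and every net point satisfies:

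- **(a)** Fewer than $\ell$ of the $D$ singular values of $\mathcal A|_{T_\theta}$ are at most $d^{-2}$.
- **(b)** $q_\theta(\xi)\le-d^{-7}|\xi|^2$ on an $(\ell+1)$-dimensional subspace of $T_\theta\cap K$.

By Lemma 2, (a) fails at a given point with probability at most $d^{-\ell\kappa/2}\le d^{-100d}$.

For (b), note that $Y_\theta$ is a Gaussian $(N-R)\times(M-R)$ matrix independent of $\mathcal A|_{T_\theta}$. After enlarging the probability space, $T_\theta\cap K$ contains the range of a Gaussian map $H:\mathbb R^\kappa\to T_\theta$ that is independent of $Y_\theta$. By (F1), $\|\mathcal A\|,\|H\|\le3d$ except with probability $2e^{-d^2/2}$.

Fix a subspace $F\subset\mathbb R^\kappa$ of codimension $\ell$, and write $q_\theta$ as in (2). Since $\|\Sigma\|=1$, the singular values of $\Lambda$ include those of $Y_\theta$. Apply Lemma 2 first to $Y_\theta$, and then to the component of $H_2|_F$ along the corresponding singular vectors of $\Lambda$. Except with probability $e^{-c\kappa^2}$, the map $\Lambda$ has at least $3\kappa/4$ singular values above $d^{-2}$, and $\Lambda H_2|_F$ has at least $\kappa/4$ above $d^{-4}$. By Lemma 3, except with probability $e^{-c\kappa^2}$, some unit $v\in F$ satisfies $q_\theta(Hv)\le-d^{-4}$.

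The subspaces $F$ have a $d^{-8}$-net of size $\exp(C\ell\kappa\log d)\le\exp(C'd\log d)$. For large $C_0$, we may take a union bound over both nets. Since $\|q_\theta\circ H\|\le54d^3$, every subspace of codimension $\ell$ then contains a unit $v$ with $q_\theta(Hv)\le-d^{-4}/2$. The Courant–Fischer theorem gives (b), which proves the claim.

Let $\theta'$ be arbitrary, and let $\theta$ be a nearest net point. Then $\|\mathcal AP_{T_{\theta'}}-\mathcal AP_{T_\theta}\|\le d^{-18}$. By (a), fewer than $\ell$ singular values of $\mathcal AP_{T_{\theta'}}$ lie below $d^{-2}/2$. Choose a unit $\xi$ in the subspace from (b) that is orthogonal to the corresponding right singular vectors. Since $|\mathcal AP_{T_{\theta'}}\xi|\le d^{-18}$, some $\xi'\in T_{\theta'}\cap K$ satisfies $|\xi'-\xi|\le3d^{-16}$. Thus $q_{\theta'}(\xi')\le-d^{-7}+O(d^{-15})<0$. ∎

*Remark.* The conclusion is not specific to the distance function. Suppose $\mathcal A$ is surjective and has no fold, and let $\psi$ be any $C^2$ function. Then every local minimizer $X$ of $\psi\circ\mathcal A$ on $S$ satisfies $\nabla\psi(\mathcal AX)=0$, because otherwise $(X,\mathcal A^*\nabla\psi(\mathcal AX))$ would be a fold.

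### 5.3 Necessity of the Excess $\sqrt{d\log d}$

**Theorem 11.** For every $a\ge1$ there is $c_a>0$ with the following property. Let $M\to\infty$, $M\le N\le aM$, and $R=o(M/\log M)$. If $d-D\le c_a\sqrt{d\log d}$, then $\mathcal A$ has a strict fold with probability tending to one.

The logarithm appears because the kernel $T_X\cap K$ changes almost completely when $X$ moves by a small negative power of $d$. This produces $d^{cd}$ candidates for a fold.

*Proof.* A strict fold remains one when equations are added. We may therefore assume $k:=d-D+1\sim c_a\sqrt{d\log d}$. Put $m=M-R$. Then $k=o(m)$ and $Rm\asymp d$. The constants below may depend on $a$ but not on $c_a$, and all estimates are for large $M$.

*Step 1: candidates.* Write matrices as $[\Xi,Z]$ with $\Xi\in\mathbb R^{N\times R}$ and $Z\in\mathbb R^{N\times m}$. Let $\mathcal A_1$ be the restriction of $\mathcal A$ to the first block, and put $\Gamma=(\mathcal A_1^*\mathcal A_1)^{-1/2}$. After an orthogonal transformation of $\mathbb R^D$ depending only on $\mathcal A_1$,
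$$\mathcal A[\Xi,Z]=(\Gamma^{-1}\Xi-GZ,\ HZ),\qquad K=\{[\Gamma GZ,Z]:HZ=0\}.$$
Here $\Gamma,G,H$ are independent, $G$ and $H$ are Gaussian, and $H$ has $D'=Rm-k+1$ rows. By (F1), $\Gamma$ has bounded condition number with probability tending to one.

Draw a *candidate* $\omega=(y,U)$ as follows. Choose a uniform unit vector $y\in\mathbb R^{D'}$ and put $Y=H^*y$. Then choose a uniform orthonormal $R$-frame $U$ in $\ker Y^\top$, which has dimension at least $N-m\ge R$. Set
$$\mathcal U=\{Z:\operatorname{range}Z\subset\operatorname{range}U\},\qquad E=\mathcal U\cap\ker H .$$
The equation $\langle Y,Z\rangle=0$ holds identically on $\mathcal U$. Given $(\Gamma,y,Y,U)$, the remaining $D'-1$ equations make $E$ a uniform $k$-dimensional subspace of $\mathcal U$.

The matrix $[0,Y]\in K^\perp$ is normal at $X=[U,0]$, and $T_X\cap K=\{[\Gamma GZ,Z]:Z\in E\}$. On this space, (2) reads
$$q(Z)=2\langle\Lambda_\omega Z,GZ\rangle,\qquad\Lambda_\omega Z:=\Gamma(YZ^\top U). \tag{9}$$
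Neither $E$ nor $\Lambda_\omega$ depends on $G$.

*Step 2: good candidates.* Let $\varepsilon>0$ be a constant, fixed in Step 3. Call $\omega$ *good* if:

- $\|Y\|\le3\sqrt N$ and $\dim E=k$;
- for every unit $Z\in E$, all $R$ singular values of $U^\top Z$ lie in $[\frac1{2\sqrt R},\frac2{\sqrt R}]$;
- $\Lambda_\omega|_E$ has condition number at most $1+\varepsilon$.

A candidate is good with probability tending to one. The first property follows from (F1). For the other two, represent $E$ as the range of a Gaussian map from $\mathbb R^k$ to $\mathcal U$. Viewing this as a map $\mathbb R^k\otimes\mathbb R^R\to\mathbb R^m$, apply (F2) to the unit product vectors, whose width is at most $\sqrt k+\sqrt R=o(\sqrt m)$. This gives the second property. The third follows from (F2), because on $\mathcal U$ we have $|\Lambda_\omega|^2/\|\Lambda_\omega\|^2\ge cRm\gg k$ with probability tending to one.

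For good $\omega$, let $\Theta$ be the isometric factor in the polar decomposition of $\Lambda_\omega|_E$, extended by zero on $E^\perp$.

*Step 3: separation of two candidates.* Draw $\omega,\omega'$ independently given $H$. For $0<u<1$, let $\nu(u)$ be the number of principal angles between the ranges of $U$ and $U'$ whose sine is below $u^2$. We claim that
$$\mathbb P(\omega'\text{ good},\ \nu(u)\ge i)\le(Cu)^{im/2},\qquad1\le i\le R. \tag{10}$$

Put $t=\langle y,y'\rangle$ and write $Y'=tY+\sqrt{1-t^2}\,Y''$. Then $Y''$ is Gaussian and independent of $(t,Y,U)$. The event $\sqrt{1-t^2}<u$ has probability at most $(Cu)^{D'-1}$.

On the event in (10), some $R\times i$ isometry $O$ satisfies $\|O^\top U^\top Y'\|\le3u^2\sqrt N$. These isometries have a $u^2$-net in operator norm of size at most $(3/u^2)^{iR}$. Recall that $U^\top Y=0$. If $\sqrt{1-t^2}\ge u$, some net point therefore satisfies $|O^\top U^\top Y''|\le6u\sqrt{iN}$. For each net point this has probability at most $(Cu)^{im}$. Since $R=o(m)$ and $D'-1\ge Rm/2$, claim (10) follows.

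Choose a constant $u_0$ so small that (10), with $i=\lceil R/2\rceil$, is at most $e^{-d}$. If $\omega$ is good and $\nu(u_0)<R/2$, then every unit $Z\in E$ satisfies $|(I-P_{\mathcal U'})Z|^2\ge u_0^4/8$. With $\rho=(1-u_0^4/8)^{1/2}$, we obtain
$$\mathbb P(\text{both good},\ \|P_EP_{E'}\|>\rho)\le e^{-d}. \tag{11}$$
The constant $\rho$ does not depend on $\varepsilon$. We fix $\varepsilon=(1-\rho)/5$.

*Step 4: decorrelation of the kernels.* Put $\nu=\nu(d^{-1/30})$ and $r=\langle\Theta,\Theta'\rangle/k$. We show that, outside an event of probability $C\exp(-cd^{16/15})$, good pairs satisfy
$$|r|\le4\nu/R+Cd^{-1/10}. \tag{12}$$

Condition on $y,y',Y,Y',U,U'$. The part $\tilde H$ of $H$ orthogonal to $y,y'$ is still Gaussian, with $Rm-k-1$ rows. The space $E$ is determined by $\tilde H|_{\mathcal U}$.

Take principal vectors $v_b$ and $v_b'=\cos\theta_b\,v_b+\sin\theta_b\,w_b$, where the $w_b$ belonging to nonzero angles are orthonormal and orthogonal to $\operatorname{range}U$. Define $\Psi:\mathcal U\to\mathcal U^\perp$ by
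$$\Psi Z=\sum_{\sin\theta_b\ge d^{-1/15}}\cot\theta_b\;w_bv_b^\top Z .$$
Then $\|\Psi\|\le d^{1/15}$. For unit $Z\in E$ and $Z'\in E'$, only the $\nu$ omitted angles contribute to $\langle Z-\Psi Z,Z'\rangle$. For good pairs this gives
$$|\langle Z,Z'\rangle-\langle\Psi Z,Z'\rangle|\le4\nu/R. \tag{13}$$

Put $F=\Psi E$, $j=\lceil d^{2/3}\rceil$ and $\ell=\lceil d^{2/5}\rceil$. Since $F\subset\mathcal U^\perp$, the map $\tilde H|_F$ is Gaussian conditionally on $\tilde H|_{\mathcal U}$ and $\tilde H(I-P_F)$. Let $W$ be spanned by the last $j$ left singular vectors of $\tilde H(I-P_F)|_{\mathcal U'}$.

Complete $\tilde H|_{\mathcal U'}$ to a square Gaussian matrix and apply (F3) with $3j$. Deleting the $k+1$ added rows and subtracting a map of rank at most $k$ costs at most $2k+1\le2j$ small singular values. Hence, except with probability $Ce^{-cj^2}$,
$$\|P_W\tilde H(I-P_F)|_{\mathcal U'}\|\le Cj/\sqrt d .$$
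Since $\tilde H$ vanishes on $E'$, it follows that
$$|P_W\tilde HP_FZ'|\le Cj/\sqrt d\qquad\text{for all unit }Z'\in E'. \tag{14}$$

The map $P_W\tilde H|_F$ is conditionally Gaussian, with $j$ rows and at most $k=o(j)$ columns. If $\dim F\ge\ell$, the minimum of $|P_W\tilde HO|$ over isometries $O:\mathbb R^\ell\to F$ is 1-Lipschitz and has mean at least $\sqrt\ell(\sqrt j-\sqrt k)$. By (F1), except with probability $e^{-j\ell/32}$, fewer than $\ell$ singular values of $P_W\tilde H|_F$ lie below $\sqrt j/2$. This is trivially true if $\dim F<\ell$.

Let $F_1\subset F$ be spanned by the other right singular vectors. By (14), $\|P_{F_1}P_{E'}\|\le Cd^{-1/6}$. By (13), every unit $Z\in E$ with $\Psi Z\in F_1$ satisfies
$$|P_{E'}Z|\le4\nu/R+Cd^{-1/10}.$$
The condition $\Psi Z\in F_1$ has codimension less than $\ell$ in $E$. For any orthonormal basis $(Z_b)$ of $E$, we have $k|r|\le\sum_b|P_{E'}Z_b|$. Since $\ell/k\le Cd^{-1/10}$, this proves (12).

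*Step 5: selection.* Let $z^2=c_1d\log d$. By (10), $\mathbb P(\text{both good},\ \nu\ge i)\le d^{-im/100}$. Choose $c_1\in(0,1)$ so small that $8z^2/R\le(m\log d)/200$. Summing (12) over the values of $\nu$, and using $|r|\le1$ on the exceptional event, gives
$$\mathbb E\big[e^{2z^2|r|};\ \text{both good}\big]\le\exp(d^{0.91}). \tag{15}$$

By Markov's inequality, with probability tending to one, $(\Gamma,H)$ has two properties. Good candidates have conditional probability at least $1/2$, and the conditional versions of (11) and (15) hold with an extra factor $d$. Fix such $(\Gamma,H)$ and sample $Q=\lceil e^{z^2/2}\rceil$ candidates independently, conditioned on being good. By Markov's inequality again, some sample satisfies (H1) and (H2).

For small $c_a$ we have $k\le c_\rho z$. Since $G$ is independent of these choices, Proposition 4 applies. For the candidate it provides, write $\Lambda_\omega|_E=s\Theta T$ with $s>0$ and $\|T-I\|\le\varepsilon$. By (9), every unit $Z\in E$ satisfies
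$$\frac{q(Z)}{2s\lambda}=\langle TZ,\lambda^{-1}\Theta^*GZ\rangle\ge\frac{1-\rho}2-2\varepsilon>0 .$$
Thus $([U,0],[0,Y])$ is a strict fold. ∎

**Corollary 12 (threshold).** Let $M\to\infty$, $M\le N\le aM$, and $R=o(M/\log M)$. The following hold with probability tending to one.

1. If $d-D\ge C_0\sqrt{d\log d}$, then for every $B$, every local minimizer of $f$ on $S$ solves (1).
2. If $d-D\le c_a\sqrt{d\log d}$, then for a nonempty open set of $B$, Algorithm 1 converges to an infeasible point from a nonempty open set of initializations.
3. If $8\sqrt d+3\le d-D\le c_a\sqrt{d\log d}$, then the unit vectors $B$ with a trap form a set with nonempty interior and normalized measure at most $e^{-d/2}$.

*Proof.* Here $\sqrt{d\log d}=o(M-R)$, so item 1 is Theorem 10. Item 2 combines Theorem 11 and Proposition 7. Item 3 follows from item 2, Theorem 8, and Markov's inequality. ∎

### 5.4 Application: The Feasibility Experiment

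The experiment in [12, 15] uses matrices of size $100\times110$ with $R=4$ and $D=450$, so $d=824$. If the data are drawn from either model of Section 5.1, a trap exists with probability at most
$$3^{824}\,e^{900}\,e^{-371^2/16}<10^{-2900}.$$
Theorem 6 covers three of the methods tested in [15]: classical alternating projections, the relaxed method with $\alpha=0.99$, and the inertial method with $\beta=0.45$ and constant step size. Outside an event of the above probability, each converges R-linearly to a solution of (1) from almost every initialization.

For $\beta>0$, "almost every" refers to the pair $(X^0,X^{-1})$, so the exact choice $X^{-1}=X^0$ is not covered. The backtracking and heuristic variants are not covered either.

## 6 Conclusions

For Gaussian low-rank feasibility problems, inertial alternating projections converge globally until the number of equations is within $O(\sqrt d)$ of the number of degrees of freedom. For low rank and bounded aspect ratio, excluding traps for all right-hand sides at once requires an excess of exactly the order $\sqrt{d\log d}$. Between these two scales, traps exist for an open but exponentially small set of right-hand sides.

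Three questions remain open. We do not know whether the order $\sqrt d$ is necessary for a single right-hand side. Theorem 11 does not decide whether its bad instances have solutions elsewhere. Finally, the linear rate in Theorem 6 is asymptotic and gives no bound on the number of iterations.
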